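# A dimension barrier for nearest neighbor imputation in survey sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearest neighbor imputation on a scalar matching variable is root-$n$ consistent when the relevant regression functions are Lipschitz in that variable. We ask what can be achieved without this condition, for $p$ uniformly distributed covariates, data missing at random and regular noninformative designs. Call a donor rule monotone if an additional response never increases the weight of another respondent. This covers matching on any distance or scalar variable constructed from the covariates, with any number of donors. Every monotone rule has worst-case bias at least of order $n^{-2/p}$ over a logistic response model and $p+1$ proportions, even when the outcome model is known. We also obtain a trade-off between bias and variance, which a scalar matching variable attains under simple random sampling. For $p\ge5$ the barrier persists when the matching variable is a series of $n^{o(1)}$ terms whose coefficients are fitted to the sample by any method: for a fixed infinitely smooth superpopulation, the integrated error of the estimated quantiles is at least $n^{-2/p-o(1)}$ with probability tending to one.

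## 1 Introduction

Survey agencies often fill in a missing item by copying it from a similar respondent. The accuracy of this practice depends on the number $p$ of continuous covariates. Chen and Shao (2000) developed its theory for one covariate. Abadie and Imbens (2006) showed that Euclidean matching discrepancies have order $n^{-1/p}$, and that away from boundaries they partly cancel and leave a bias of order $n^{-2/p}$. Viel, Truquet and Yamane (2025) extended the latter bound to domains with boundary and obtained efficiency for $p\le3$. For optimal matching without replacement, Guo and Rothenhäusler (2023) conjectured a threshold between three and four covariates, and Jin (2026) established it for quadratic costs. Each of these results concerns a specified distance. They leave open whether another distance could produce more cancellation.

The question matters because one imputed file is used to estimate many means, proportions and quantiles. Yang and Kim (2017) proposed matching on a scalar $m(x)$ and gave root-$n$ limit theorems for such parameters for arbitrary $p$. Their Assumption 3(ii) requires $|\mu_g(x)-\mu_g(x')|\le C|m(x)-m(x')|$, where $\mu_g(x)=E\{g(y)\mid x\}$, so every regression of interest must be a function of $m(x)$. Existing lower bounds do not say whether a well-designed $m$ could replace this requirement by smoothness. Those of Robins et al. (2009) and Armstrong and Kolesár (2021) rely on classes of limited smoothness. Cytrynbaum (2026) bounded the excess variance of all matched-pair experiments, but that criterion is a sum of squared discrepancies, in which nothing cancels.

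In this article, we show that for $p\ge5$ smoothness is not enough. Our first result covers all monotone donor rules. In a parametric model, their worst-case bias is at least of order $n^{-2/p}$, and it must increase as their weights approach the efficient weights. Our second result covers nearest neighbor imputation on a fitted series with $n^{o(1)}$ terms. It gives the same exponent in probability, for a fixed smooth superpopulation. Finally, we show that a scalar matching variable attains the first bound under simple random sampling. Thus four is the largest dimension in which a monotone rule can have mean squared error $O(n^{-1})$ uniformly in our model.

The proofs differentiate the bias with respect to the response mechanism. One combination of these derivatives is a nonnegative sum of squared distances, so cancellation cannot remove it. The use of linear functions and one quadratic comes from Korovkin's (1960) theory of positive operators. Here the positive object is the transfer of weight caused by an additional response. For bias–variance inequalities of a different, information-theoretic kind, see Derumigny and Schmidt-Hieber (2023).

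## 2 Basic Setup

The finite population consists of triples $(x_i,y_i,\delta_i)$, $i=1,\ldots,N$. For units in the sample $A$ we observe $x_i$ and $\delta_i$, and we observe $y_i$ when $\delta_i=1$. The targets are $\mu_g=N^{-1}\sum_{i=1}^Ng(y_i)$, the population distribution function $F_N$ and its quantiles $\xi_\alpha$. The dimension $p$ is fixed, and $x^{(a)}$ denotes coordinate $a$ of $x$.

**Assumption 1 (Superpopulation).** The triples are independent and identically distributed, $x$ is uniform on $[0,1]^p$, and $\mathrm{pr}(\delta=1\mid x,y)=e(x)$.

**Assumption 2 (Sampling design).** (i) The sample has fixed size $n\ge3$, and the design depends only on $x_1,\ldots,x_N$. (ii) The inclusion probabilities satisfy $C_1\le N\pi_i/n\le C_2$ for positive constants $C_1,C_2$. (iii) The joint inclusion probabilities satisfy $\pi_{ij}\le\pi_i\pi_j$ for $i\ne j$.

Part (iii) is the Sen–Yates–Grundy condition, which holds for simple and stratified random sampling.

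Put $d_i=(N\pi_i)^{-1}$. Let $\mathcal G$ be generated by $x_1,\ldots,x_N$, the sample $A$ and any independent randomization. A *donor rule* is a $\mathcal G$-measurable map from response patterns $\delta\in\{0,1\}^A$ to weights $w_j(\delta)$ such that, for $\delta\ne0$,
$$
w_j=0\ \text{ if }\delta_j=0,\qquad w_j\ge d_j\ \text{ if }\delta_j=1,\qquad \sum_{j\in A}w_j=\sum_{j\in A}d_j .
$$
For $\delta=0$ we set $w_j=d_j$. This event has exponentially small probability in all our models, so the convention does not affect any rate. The imputation estimators are
$$
\hat\mu_g=\sum_{j\in A}w_jg(y_j),\qquad \hat F(t)=\frac{\sum_{j\in A}w_jI(y_j\le t)}{\sum_{j\in A}w_j},\qquad \hat\xi_\alpha=\inf\{t:\hat F(t)\ge\alpha\}.
$$

Write $\delta^{k,0}$ and $\delta^{k,1}$ for $\delta$ with its $k$th entry set to $0$ and $1$. A donor rule is *monotone* if
$$
w_j(\delta^{k,1})\le w_j(\delta^{k,0})\qquad\text{for all }\delta\text{ and all }j\ne k. \tag{1}
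$$
No locality, symmetry or continuity is required. Averages of monotone rules are monotone.

**Example 1 (List rules).** Give each unit $i$ a $\mathcal G$-measurable list that orders $A$ and starts with $i$. A nonrespondent divides its weight equally among the first $K$ respondents on its list, or among all respondents if there are fewer than $K$. A new respondent stops passing on its own weight and can only take shares away from other donors, so (1) holds. List rules include $K$-nearest neighbor imputation for any distance or scalar variable, and the usual sequential and random hot decks.

**Example 2 (Kernel weights and donor limits).** Dividing $d_i$ in proportion to $\delta_ja_{ij}$, for positive $\mathcal G$-measurable $a_{ij}$, is monotone. With equal design weights, so is choosing donors $\sigma(i)$ to minimize $\sum_ic_{i\sigma(i)}+\sum_j\psi(n_j)$. Here the costs are $\mathcal G$-measurable, $n_j$ counts the uses of donor $j$, $\psi$ is convex, and the minimizer is assumed unique; see Section A4. Taking $\psi(t)$ to be a large multiple of $(t-1)_+$ gives optimal matching without replacement whenever that is feasible.

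## 3 Main result

For a function $\phi$ of the covariates, define the imbalance
$$
B(\phi)=\sum_{j\in A}(w_j-d_j)\phi(x_j).
$$
Under Assumptions 1 and 2, $E(\hat\mu_g-\mu_g)=E[B\{\mu_g(\cdot)\}]$. As a benchmark we use the augmented inverse probability weighted estimator with both models known,
$$
\hat\mu_g^{\,o}=\sum_{j\in A}d_j\Big[\mu_g(x_j)+\frac{\delta_j}{e(x_j)}\{g(y_j)-\mu_g(x_j)\}\Big].
$$
With $\sigma_g^2(x)=\mathrm{var}\{g(y)\mid x\}$, conditioning on $\mathcal G$ and $\delta$ gives
$$
E(\hat\mu_g-\hat\mu_g^{\,o})^2=E[B\{\mu_g(\cdot)\}^2]+E\sum_{j\in A}\Big\{w_j-\frac{d_j\delta_j}{e(x_j)}\Big\}^2\sigma_g^2(x_j). \tag{2}
$$

Let $q_0(x)=\|x\|^2/2$ and $q_a(x)=x^{(a)}$ for $a=1,\ldots,p$. Consider an item $y\in\{0,\ldots,p+1\}$ and the model
$$
\mathrm{pr}(y=a\mid x)=\frac{1+q_a(x)}{4p}\quad(a=0,\ldots,p),\qquad \mathrm{logit}\,e_\theta(x)=\theta_0+\sum_{a=1}^p\theta_ax^{(a)}. \tag{3}
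$$
Let $\mu_a$ be the population proportion of category $a$, for $0\le a\le p$. For a closed axis-parallel cube $\Theta\subset\mathbb R^{p+1}$ with nonempty interior, define
$$
\beta_n=\sup_{\theta\in\Theta}\max_a|E_\theta(\hat\mu_a-\mu_a)|,\qquad R_n=\sup_{\theta\in\Theta}\max_aE_\theta(\hat\mu_a-\hat\mu_a^{\,o})^2,
$$
$$
\Delta_n=\sup_{\theta\in\Theta}\,nE_\theta\sum_{j\in A}\Big\{w_j-\frac{d_j\delta_j}{e_\theta(x_j)}\Big\}^2 .
$$
Thus $\beta_n$ is the worst bias, and $\Delta_n/n$ measures the variance term in (2). The rule may be designed with knowledge of $\Theta$ and of the outcome model, but not of $\theta$. All proofs are in the Appendix.

**Theorem 1.** *Under Assumptions 1 and 2 and model (3), there is $c>0$, depending only on $p$, $\Theta$ and $C_2$, such that every monotone rule satisfies*
$$
\beta_n\ge c\,\{n\min(1,\Delta_n)\}^{-2/p}\ge c\,n^{-2/p}, \tag{4}
$$
$$
R_n\ge c\max\{n^{-8/(p+4)},\,n^{-4/p}\}. \tag{5}
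$$
*If $p\ge5$, then for any sequence of monotone rules, the values $\theta\in\mathbb R^{p+1}$ at which all $p+1$ biases are $O(n^{-1/2})$ form a set of first Baire category.*

For $p\ge5$, the worst-case mean squared error is therefore of larger order than $n^{-1}$. For $p=4$, the worst-case bias is not negligible at the root-$n$ scale. These are limitations of the method, since regression imputation is root-$n$ consistent in model (3) for every $p$.

Theorem 1 does not cover a matching variable fitted to the observed outcomes or response indicators, such as the power series in the simulations of Yang and Kim (2017). We treat fitting as selection from a collection of rules. A *library of complexity $H$* is a $\mathcal G$-measurable collection of at most $\exp(H)$ list rules. Each must have $K\le H$ and satisfy, for every $l$, that no unit is among the first $l$ entries of more than $Hl$ lists. The library does not depend on $e$. The selection from it may depend on all the data, and even on the true model.

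**Example 3 (Fitted matching variable).** Let $m(x)=\omega^{\mathrm T}z(x)$, where $z$ is a $\mathcal G$-measurable vector of $q$ basis functions and $\omega$ is fitted in any way. Sort the units by $m$, and then by label. Order the list of unit $i$ by $|m_j-m_i|$, breaking ties by distance in the sorted file and then by label. A unit is then among the first $l$ entries of fewer than $2l$ lists.

The lists are determined by the signs of the at most $n^3$ linear forms $m_j+m_k-2m_i$ in $\omega$. These have at most $(2n^3+1)^q$ sign patterns. Hence $K$-nearest neighbor imputation on the fitted variable selects from a library of complexity $\max(K,5q\log n)$.

**Theorem 2.** *Let $p\ge5$ and $H_n=n^{o(1)}$. There exist a $C^\infty$ conditional density $f(y\mid x)\in[1/2,3/2]$ for $y\in[0,1]$, and a probability distribution on $C^\infty$ response functions $e(x)\in[3/8,5/8]$, with the following property under Assumption 1. Fix any sequence of designs satisfying Assumption 2 and any sequence of libraries of complexity $H_n$. For almost every $e$, every method of selecting from the libraries satisfies*
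$$
\mathrm{pr}\Big\{\int_0^1|\hat\xi_\alpha-\xi_\alpha|\,d\alpha=\int_0^1|\hat F(t)-F_N(t)|\,dt\ \ge\ n^{-2/p-\epsilon}\Big\}\to1\qquad\text{for all }\epsilon>0. \tag{6}
$$
*Moreover, for each such method there is a $C^\infty$ function $g$, not depending on $n$, such that $n^{2/p+\epsilon}(\hat\mu_g-\mu_g)$ is unbounded in probability for every $\epsilon>0$. In particular, $\hat\mu_g$ is not root-$n$ consistent.*

**Remark 1 (The role of general parameters).** If there is only one regression function and it is known, it can serve as the matching variable. Both theorems use the fact that one set of donors must serve several parameters. They do not contradict the limit theorems of Yang and Kim (2017). They show that, for $p\ge5$, the Lipschitz condition on $m$ cannot be weakened to smoothness in $x$ for any of the procedures above.

## 4 Attaining the bound

We now show that Theorem 1 is sharp. The construction uses imputation classes, whose bias is well known to be a within-class covariance (Cochran, 1968; Bethlehem, 1988). The point needing care is that many classes may contain no respondent. Choose $h$ with $1/h$ an integer and $\kappa=nh^p\ge1$.

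**Step 1.** Cut $[0,1]^p$ into $J=h^{-p}$ cubes of side $h$. Number them in serpentine order, so that consecutive cubes share a face. Let $m(x)$ be the number of the cube containing $x$.

**Step 2.** For each nonrespondent, find the class nearest in $m$ that contains a respondent, and divide the weight equally among its respondents. If two classes tie, each receives half.

This is nearest neighbor imputation on a scalar variable, averaged over ways of breaking ties. It is monotone by Example 1.

**Theorem 3.** *Suppose that Assumption 1 holds, sampling is simple random, $e$ and $\phi$ are Lipschitz, and $e\ge e_*>0$. The rule above satisfies*
$$
|EB(\phi)|\le Ch^2,\qquad \mathrm{var}\,B(\phi)\le \frac{Ch^2}{n},\qquad nE\sum_{j\in A}\Big\{w_j-\frac{d_j\delta_j}{e(x_j)}\Big\}^2\le C\Big(\frac1\kappa+h^2\Big), \tag{7}
$$
*where $C$ depends only on $p$, $e_*$ and the Lipschitz constants. In model (3), it attains the first bound in (4) up to a constant whenever $1\le\kappa\le n^{2/(p+2)}$. With infima taken over all monotone rules,*
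$$
\inf\beta_n\asymp n^{-2/p},\qquad \inf R_n\asymp\begin{cases}n^{-8/(p+4)},&p\le4,\\ n^{-4/p},&p\ge4.\end{cases}
$$

In model (3) under simple random sampling, a monotone rule can therefore have $R_n=o(n^{-1})$ exactly when $p\le3$, and $R_n=O(n^{-1})$ exactly when $p\le4$.

## 5 Discussion

With five or more covariates, a root-$n$ guarantee needs either a structural assumption or a procedure outside the two classes studied here. Such procedures include regression corrections (Abadie and Imbens, 2011; Lin, Ding and Han, 2023) and local polynomial matching (Holzmann and Meister, 2024). Theorem 2 does not cover series with $n^\gamma$ terms for a fixed $\gamma>0$, which can approximate a $C^\infty$ response function faster than any power of $n$. We leave open the best rate for such series under finite smoothness, and the best constant in (4).

## Appendix

Positive constants $c$ and $C$ may change from line to line. We use three standard inequalities; for the first two see Boucheron, Lugosi and Massart (2013). Let $Z$ be a function of $k$ independent variables.

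- *Bounded differences.* If changing one variable changes $Z$ by at most $L$, then each tail of $Z-EZ$ beyond $t$ has probability at most $\exp\{-2t^2/(kL^2)\}$.
- *Efron–Stein.* If $Z_i$ does not depend on variable $i$, then $\mathrm{var}\,Z\le\sum_iE(Z-Z_i)^2$.
- *Markov's polynomial inequality.* A polynomial $P$ of degree at most $\ell$ satisfies $\sup|P'|\le\ell^2\sup|P|$ on $[-1,1]$.

### A1 Proof for Theorem 1

By Assumptions 1 and 2,
$$
E\,\#\{(k,j)\in A^2:k\ne j,\ \|x_k-x_j\|\le t\}\le C_2^2n^2(2t)^p. \tag{A1}
$$
Given $\mathcal G$, the $\delta_k$ are independent with means $e_k=e(x_k)$. Put $b(\phi)=E\{B(\phi)\mid\mathcal G\}$, $r_{kk}=0$ and
$$
r_{kj}=E\{w_j(\delta^{k,0})-w_j(\delta^{k,1})\mid\mathcal G\}\qquad(j\ne k).
$$
When unit $k$ responds, it gains exactly the weight that the others lose, and this gain is at least $\min_id_i$. Also, $b(\phi)$ is affine in each $e_k$, with slope $E\{B(\phi)|_{\delta_k=1}-B(\phi)|_{\delta_k=0}\mid\mathcal G\}$, as in the Margulis–Russo formula. Together with (1), this gives
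$$
r_{kj}\ge0,\qquad \sum_jr_{kj}\ge\frac1{C_2n},\qquad \frac{\partial b(\phi)}{\partial e_k}=\sum_jr_{kj}\{\phi(x_k)-\phi(x_j)\}. \tag{A2}
$$

Since $b(1)=0$, the bias of $\hat\mu_a$ is $b_a(\theta)=E\{b(q_a)\}/(4p)$. Let $v_k=e_k(1-e_k)$, which is bounded below on $\Theta$. Then $\partial e_k/\partial\theta_0=v_k$ and $\partial e_k/\partial\theta_a=v_kx_k^{(a)}$. The law of $\mathcal G$ does not depend on $\theta$ and the weights are bounded, so we may differentiate under the expectation. From (A2) and the identity
$$
x_k^{\mathrm T}(x_k-x_j)-\{q_0(x_k)-q_0(x_j)\}=\|x_k-x_j\|^2/2,
$$
we obtain
$$
\sum_{a=1}^p\frac{\partial b_a}{\partial\theta_a}-\frac{\partial b_0}{\partial\theta_0}=\frac1{8p}E\sum_{k,j}v_kr_{kj}\|x_k-x_j\|^2. \tag{A3}
$$
If $\Theta$ has side $2\varrho$, the average of the left side over $\Theta$ is at most $(p+1)\beta_n/\varrho$, by the fundamental theorem of calculus.

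We now bound the right side from below at each $\theta\in\Theta$. Given $\mathcal G$, the variables $(\delta_k-e_k)/v_k^{1/2}$ are orthonormal. For $k\ne j$, the coefficient of $w_j-d_j\delta_j/e_j$ on the $k$th of them is $-v_k^{1/2}r_{kj}$. Bessel's inequality, summed over $j$, yields
$$
E\sum_{k,j}v_kr_{kj}^2\le\Delta_n/n .
$$
Let $s_{kj}=r_{kj}/\sum_lr_{kl}$, so that $s_{kj}\le\min(1,C_2nr_{kj})$ and $\sum_{k,j}s_{kj}=n$. With $u=n\min(1,\Delta_n)$, it follows that $0<E\sum s_{kj}^2\le Cu$. By the Cauchy–Schwarz inequality and (A1),
$$
E\sum_{k,j}s_{kj}I(\|x_k-x_j\|\le t)\le Cn(ut^p)^{1/2}\le n/2
$$
for $t=cu^{-1/p}$ with $c$ small. Hence $E\sum r_{kj}\|x_k-x_j\|^2\ge t^2/(2C_2)$. Substituting in (A3) proves (4).

In model (3) the conditional variances of the $p+1$ indicators are at least $1/(8p)$. By (2) and (4),
$$
R_n\ge\max\{\beta_n^2,\ \Delta_n/(8pn)\}\ge c\max(u^{-4/p},\,u/n^2).
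$$
The last maximum is at least $n^{-4/p}$ because $u\le n$. Over all $u>0$ it is smallest at $u=n^{2p/(p+4)}$, where it equals $n^{-8/(p+4)}$. This proves (5).

Finally, let $p\ge5$. For each integer $L$, the set $\{\theta:\sup_nn^{1/2}\max_a|b_a(\theta)|\le L\}$ is closed, and by (4) it contains no cube. The union over $L$ is therefore of first category. ∎

### A2 Proof for Theorem 2

We place independent local copies of the preceding construction in many small balls. Each rule then has small bias with so little probability that a union bound over the library applies.

Increasing $H=H_n$ if necessary, assume that it is an integer with $H\ge\log n$. Put $\ell=40H$ and $M=M_n=H^{4p+8}$, both of which are $n^{o(1)}$. Throughout, $n$ is large.

**Step 1: the superpopulation.** Choose $\sigma_\nu\ge2$ tending to infinity so slowly that
$$
\lambda_\nu=\frac{\nu^{-\sigma_\nu}}{8(p+1)}\qquad\text{satisfies}\qquad\lambda_*:=\min_{\nu\le2M_n}\lambda_\nu=n^{-o(1)}.
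$$
One choice is $\sigma_\nu=2+[\inf\{\log n/\log(2M_n):2M_n\ge\nu\}]^{1/2}$.

For $\nu\ge1$, let $\eta_\nu=1/\{8\nu(\nu+1)\}$. Let $z_\nu$ have the midpoint of $[1/(\nu+1),1/\nu]$ as its first coordinate and $1/2$ as its other coordinates. Put $u_\nu(x)=(x-z_\nu)/\eta_\nu$. The balls $\{\|u_\nu\|\le3\}$ are disjoint and lie in $[0,1]^p$.

Take a $C^\infty$ function $\chi:\mathbb R^p\to[0,1]$ equal to $1$ for $\|u\|\le1/2$ and to $0$ for $\|u\|\ge1$. Define
$$
Q_0(u)=\chi(u/3)(\|u\|^2/2-1),\qquad Q_a(u)=\chi(u/3)u^{(a)}\quad(a=1,\ldots,p).
$$
These functions are bounded by $4$ in absolute value. For $\|u\|\le1$, any $v$, and $s=\chi(v/3)$,
$$
\begin{aligned}
\sum_{a=1}^pu^{(a)}\{Q_a(u)-Q_a(v)\}-\{Q_0(u)-Q_0(v)\}&=\frac s2\|u-v\|^2+(1-s)\Big(1+\frac{\|u\|^2}2\Big)\\
&\ge\tfrac12\min(1,\|u-v\|^2).
\end{aligned} \tag{A4}
$$
For $0\le a\le p$, put $\phi_{\nu a}(x)=Q_a\{u_\nu(x)\}$ and $g_{\nu a}(y)=\cos[\pi\{\nu(p+1)+a\}y]$. Set
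$$
f(y\mid x)=1+\sum_{\nu,a}\lambda_\nu\phi_{\nu a}(x)g_{\nu a}(y),
$$
$$
e_\theta(x)=\frac12+\sum_\nu\lambda_\nu\chi\{u_\nu(x)\}\Big\{\theta_{\nu0}+\sum_{a=1}^p\theta_{\nu a}u_\nu^{(a)}(x)\Big\},
$$
where the blocks $\theta_\nu$ are independent and uniform on $[-1,1]^{p+1}$. Since $\lambda_\nu$ decays faster than every power of $\nu$, both series converge uniformly with all derivatives. Disjointness of the balls gives the ranges stated in the theorem. Orthogonality of the cosines shows that $f$ is a density and that
$$
E\{g_{\nu a}(y)\mid x\}=\lambda_\nu\phi_{\nu a}(x)/2. \tag{A5}
$$

**Step 2: truncating the lists.** For a rule in the library, keep the first $\ell$ entries of each list, and treat the last $K$ of these as available donors for that list whether or not they respond. This leaves the weights unchanged if every list has $K$ respondents among its first $\ell-K$ entries. Since $e_\theta\ge3/8$, bounded differences shows that this fails for some list of some rule with probability at most $n\exp(H)\exp(-9H)\to0$. We may therefore work with the truncated weights.

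The truncated weights have constant sum, satisfy (1) and (A2), and are at most $H\ell/(C_1n)$. Each list involves at most $\ell$ response indicators. Consequently $b(\phi)$ is a polynomial of degree at most $\ell$ in the $e_k$. Likewise, $r_{kj}$ is a sum of expectations of nonnegative functions, each depending on at most $\ell$ indicators.

**Step 3: a regular sample.** Let $\eta=\eta_{2M}$ and $\tau=\eta(n\log n)^{-1/p}$. Call a sampled unit isolated if no other sampled unit lies within distance $\tau$. Let $E_n\in\mathcal G$ be the event that each ball $\{\|u_\nu\|\le1/2\}$, $M<\nu\le2M$, contains at least $cn\eta^p$ isolated units. We claim that $\mathrm{pr}(E_n)\to1$ for small $c$.

A set of volume $V$ contains at least $NV/2$ population units, except with probability at most $4/(NV)$. Given such covariates, its sample count has mean at least $C_1nV/2$, and variance at most its mean by Assumption 2(iii). The count is thus at least $C_1nV/4$, except with probability at most $C/(nV)$. A union bound applies because $M/(n\eta^p)\to0$. By (A1), the expected number of units that are not isolated is $O(n\eta^p/\log n)$. This proves the claim.

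**Step 4: every rule in the library is biased.** Fix a realization of $\mathcal G$ in $E_n$ and one rule, so that only $\theta$ is random. Write $b_{\nu a}(\theta)=b(\phi_{\nu a})$ and
$$
\Gamma_\nu(\theta)=\lambda_\nu\sum_{k,j}\chi\{u_\nu(x_k)\}\,r_{kj}\min\{1,\|u_\nu(x_k)-u_\nu(x_j)\|^2\}.
$$
By (A2) and (A4),
$$
\sum_{a=1}^p\frac{\partial b_{\nu a}}{\partial\theta_{\nu a}}-\frac{\partial b_{\nu0}}{\partial\theta_{\nu0}}\ge\frac{\Gamma_\nu}2. \tag{A6}
$$
The same quantity controls the effect of block $\nu$ on the other balls. Suppose that $\chi\{u_\nu(x_k)\}>0$ and $\nu'\ne\nu$. Then $\phi_{\nu'a'}(x_k)=0$. For a given $j$, the value $\phi_{\nu'a'}(x_j)$ is nonzero for at most one $\nu'$, and in that case the minimum in $\Gamma_\nu$ equals $1$. Hence, for each $a$,
$$
\sum_{\nu'\ne\nu}\sum_{a'}\Big|\frac{\partial b_{\nu'a'}}{\partial\theta_{\nu a}}\Big|\le4(p+1)\Gamma_\nu. \tag{A7}
$$
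For $M<\nu\le2M$ we have $\eta/\eta_\nu\ge1/4$. Using (A2) for the isolated units, and the bound on the weights from Step 2, we get
$$
\gamma_*\le\Gamma_\nu\le CH^2,\qquad \gamma_*=c\lambda_*\eta^p(n\log n)^{-2/p}=n^{-2/p-o(1)}. \tag{A8}
$$

Condition on the blocks outside $(M,2M]$, and let $\gamma_\nu$ be the value of $\Gamma_\nu$ when the remaining blocks are zero. Varying those blocks multiplies each $e_k$ and $1-e_k$ by a factor in $[1-M^{-2},1+M^{-2}]$. Since $\ell/M^2\to0$, the description of $r_{kj}$ in Step 2 gives $\gamma_\nu/2\le\Gamma_\nu\le2\gamma_\nu$ for all their values.

By (A8), the $\gamma_\nu$ occupy $O(\log n)$ dyadic intervals. There are therefore a number $\gamma\ge\gamma_*$ and a set $S\subset(M,2M]$ with $|S|\ge cM/H$ such that
$$
\gamma/2\le\Gamma_\nu\le4\gamma\qquad(\nu\in S).
$$
Condition also on the other blocks outside $S$, and put $Z_\nu=\min(1,\max_a|b_{\nu a}|/\gamma)$.

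Take $\nu\in S$ and fix all blocks except $\theta_\nu$. Averaging (A6) over $\theta_\nu$ shows that $\sup|b_{\nu a}|\ge\gamma/\{4(p+1)\}$ for some $a$. By Markov's polynomial inequality, applied in each coordinate, $|b_{\nu a}|$ is at least half its maximum within sup-norm distance $1/\{2(p+1)\ell^2\}$ of a maximizer. This neighborhood has probability at least $\{4(p+1)\ell^2\}^{-(p+1)}$. Thus
$$
EZ_\nu\ge2\rho,\qquad\rho=c\ell^{-2(p+1)}.
$$
By (A7), changing one block changes $\sum_{\nu\in S}Z_\nu$ by at most $1+32(p+1)^2$. Bounded differences gives
$$
\mathrm{pr}\Big(\sum_{\nu\in S}Z_\nu\le\rho|S|\Big)\le\exp(-c\rho^2|S|)\le\exp(-cH^3).
$$
Outside this event,
$$
\max_{M<\nu\le2M}\ \max_a|b_{\nu a}|\ge\rho\gamma_*=n^{-2/p-o(1)}. \tag{A9}
$$

On $E_n$, the probability over $\theta$ that (A9) fails for some rule in the library is at most $\exp(H-cH^3)\le n^{-2}$. Now integrate over $\mathcal G$, whose law does not depend on $\theta$, and sum over $n$. By Fubini's theorem and Step 3, for almost every $\theta$, the probability over $\mathcal G$ that (A9) holds for all rules tends to one. Fix such a $\theta$.

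**Step 5: from bias to error.** Let $g$ be one of the $(p+1)M$ functions $g_{\nu a}$ with $M<\nu\le2M$. Given $\mathcal G$, the pairs $(\delta_k,y_k)$ are independent. For a fixed truncated rule, changing one pair changes $\hat\mu_g$ by at most $CH^2/n$. By (A5),
$$
E(\hat\mu_g\mid\mathcal G)=\sum_{j\in A}d_j\mu_g(x_j)+\lambda_\nu b_{\nu a}/2 .
$$
The probability that $\hat\mu_g$ differs from this mean by more than $H^3n^{-1/2}$, for some rule and some $g$, is at most $2(p+1)M\exp(H-cH^2)\to0$.

By Assumption 2, the Horvitz–Thompson mean of a variable in $[0,1]$ has design variance at most $1/(C_1n)$. Splitting $\mu_g(\cdot)$ into positive and negative parts, we see that $\sum_jd_j\mu_g(x_j)-\mu_g$ has second moment $O(n^{-1})$. Its maximum over our functions is $O_p\{(M/n)^{1/2}\}$. Since $2/p<1/2$, these errors are negligible compared with $\lambda_*\rho\gamma_*$. With probability tending to one, simultaneously for all rules,
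$$
\max_{M<\nu\le2M}\ \max_a|\hat\mu_{g_{\nu a}}-\mu_{g_{\nu a}}|\ge t_n:=\lambda_*\rho\gamma_*/4=n^{-2/p-o(1)}. \tag{A10}
$$
In particular, (A10) holds for the selected rule.

We also have $\sum_jd_j=1+O_p(n^{-1/2})$, so $\int g\,d\hat F-\hat\mu_g=O_p(n^{-1/2})$ uniformly over $|g|\le1$. Integration by parts gives
$$
\Big|\int g_{\nu a}\,d(\hat F-F_N)\Big|\le CM\int_0^1|\hat F-F_N|\,dt .
$$
The two integrals in (6) both measure the area between the graphs of $\hat F$ and $F_N$, so (6) follows.

For the last assertion, let $g=\sum_{\nu,a}\lambda_\nu\zeta_{\nu a}g_{\nu a}$, where the $\zeta_{\nu a}$ are independent of each other and of the data, and uniform on $[-1,1]$. Every such $g$ is $C^\infty$. On the event (A10), condition on the data and on all coefficients except one whose index attains the maximum. The conditional probability that $|\hat\mu_g-\mu_g|\le\lambda_*t_n/\log n$ is at most $1/\log n$.

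The probability of this inequality given $\zeta$ therefore tends to zero in mean, and so along a subsequence for almost every $\zeta$. Any such $\zeta$ supplies the required $g$. ∎

### A3 Proof for Theorem 3

Under simple random sampling, the sampled triples are independent and $d_j=1/n$.

**Bias.** Let $\bar e_s$ and $\bar\phi_s$ be averages over class $s$. Let $P_{st}$ be the expected share of its weight that a nonrespondent in class $s$ gives to class $t$. The shares depend only on the pairs $(m_i,\delta_i)$, and the covariance of $e$ and $\phi$ within a class is $O(h^2)$. Hence
$$
EB(\phi)=\frac1J\sum_{s<t}\{(1-\bar e_s)P_{st}-(1-\bar e_t)P_{ts}\}(\bar\phi_t-\bar\phi_s)+O(h^2). \tag{A11}
$$
For a set $S$ of classes, let $G(S)=(1-J^{-1}\sum_{r\in S}\bar e_r)^{n-1}$. This is the probability that none of the other units is a respondent in $S$. For $|t-s|=l\ge1$, put $S_0=\{r:|r-s|<l\}$ and $t'=2s-t$, omitting indices outside $1,\ldots,J$. Then
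$$
2P_{st}=G(S_0)-G(S_0\cup\{t\})+G(S_0\cup\{t'\})-G(S_0\cup\{t,t'\}).
$$
Since $|S_0|\ge l$, we have $P_{st}\le\exp(-c\kappa l)$.

Let $t=s+l$. If $s-l\ge1$ and $t+l\le J$, the formulas for $P_{st}$ and $P_{ts}$ involve sets of the same sizes, and all the $\bar e_r$ in them differ by $O(lh)$. By the mean value theorem, the expression in braces in (A11) is at most $C\kappa l^2h\exp(-c\kappa l)$ in absolute value. For each $l$ there are at most $2l$ other values of $s$. Since $|\bar\phi_t-\bar\phi_s|\le Clh$, $\kappa\ge1$ and $1/J\le h$,
$$
|EB(\phi)|\le Ch^2+C\sum_{l\ge1}(\kappa l^3h^2+l^2h/J)\exp(-c\kappa l)\le Ch^2 .
$$

**Variance.** Suppose that unit 1 lies in class $s$. Among the other units, let $N_0$ be the number in class $s$ and $R$ the number of these that respond. Let $\mathcal I$ be the interval of classes from the nearest class below $s$ with a respondent to the nearest such class above $s$. Where there is none, extend it to the end of the range. Let $N_1$ count the other units in $\mathcal I$.

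The variables $|\mathcal I|$, $N_1/\kappa$ and $\kappa/(R+1)$ have uniformly bounded moments of every fixed order:

- For the first, $\mathrm{pr}(|\mathcal I|>2l+1)\le2\exp(-c\kappa l)$.
- For the second, on $\{|\mathcal I|=l\}$ bound $N_1$ by the count within $l$ classes of $s$, which is binomial with mean at most $3l\kappa$. Then apply the Cauchy–Schwarz inequality and sum over $l$.
- For the third, $R$ is binomial, and $E\{(R+1)\cdots(R+k)\}^{-1}\le(\kappa\bar e_s)^{-k}$.

Consider adding unit 1 to the others. If it is a nonrespondent, $nB(\phi)$ changes by at most $Ch|\mathcal I|$. If it is a respondent, only recipients in $\mathcal I$ are affected. Each of their imputed values of $\phi$ changes by at most $Ch/(R+1)$ when $R\ge1$, and by at most $Ch|\mathcal I|$ when $R=0$. The total change is thus at most $Ch|\mathcal I|\{1+N_1/(R+1)\}$, which has second moment $O(h^2)$. The Efron–Stein inequality gives $\mathrm{var}\,B(\phi)\le Ch^2/n$.

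**Weights.** The third quantity in (7) equals $E\{nw_1-\delta_1/e(x_1)\}^2$. The event $\delta=0$ contributes at most $\exp(-e_*n)\le C/\kappa$. When $\delta_1=1$,
$$
nw_1=\frac{N_0+1}{R+1}+X,\qquad 0\le X\le\frac{N_1}{R+1},
$$
and $X=0$ unless a class adjacent to $s$ has no respondent. Hence $EX^2\le C\exp(-c\kappa)$. Also,
$$
\frac{N_0+1}{R+1}-\frac1{\bar e_s}=\frac{(\bar e_sN_0-R)+\bar e_s-1}{\bar e_s(R+1)} .
$$
Here $\bar e_sN_0-R$ is a sum of independent centered variables bounded by $1$, with total variance at most $\kappa$. Its fourth moment is $O(\kappa^2)$, so the display has second moment $O(1/\kappa)$. As $1/\bar e_s-1/e(x_1)=O(h)$, this completes the proof of (7).

**Rates.** In model (3), the bounds (7) hold uniformly on $\Theta$. If $\kappa\le n^{2/(p+2)}$, then $h^2\le1/\kappa$, so $\beta_n\le C(\kappa/n)^{2/p}$ and $\Delta_n\le C/\kappa$. This matches (4), and $1/h=\lfloor n^{1/p}\rfloor$ gives $\beta_n\le Cn^{-2/p}$.

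By (2), (7) and $h^2/n\le h^4+n^{-2}$, we have $R_n\le C(h^4+n^{-2}h^{-p})$. Taking $1/h=\lfloor\min\{n^{2/(p+4)},n^{1/p}\}\rfloor$ matches (5). ∎

### A4 Proof for Example 2

The kernel case is immediate, as is any comparison with $\delta=0$. For optimal matching, let $\sigma$ and $\sigma'$ be the assignments before and after unit $k$ responds, with loads $n_j$ and $n_j'$. Suppose that $n_j'>n_j$ for some $j\ne k$.

Draw an arc from $\sigma'(i)$ to $\sigma(i)$ for every recipient $i\ne k$. Vertex $j$ has more outgoing than incoming arcs. A simple directed path therefore leads from $j$ to a vertex $l$ with more incoming than outgoing arcs, and this vertex has $n_l'<n_l$. No arc enters $k$, so the path avoids $k$.

Exchange $\sigma(i)$ and $\sigma'(i)$ for the recipients on the path. Both assignments remain feasible, and the sum of their matching costs is unchanged. At $j$ and at $l$, the larger of the two loads falls by one and the smaller rises by one. By convexity the sum of the penalties does not increase, which contradicts uniqueness of the minimizers. ∎
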